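# A Cube-Root Water-Filling Law for Layer-Wise Federated Learning Over-the-Air with Smooth Losses and Wide Layers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Layer-wise methods for federated learning over the air divide the uplink among layers of different sizes and gradient magnitudes. This work determines the least cost that any method can reach, for smooth nonconvex local losses, $K\ge3$ peak-limited devices, block fading, and an error-free downlink. The cost is a bandwidth term plus a power term, each given by reverse water-filling over the layers. A sparse one-bit method attains it. For layers of intermediate magnitude, the method spends channel uses per parameter in proportion to the cube root of the gradient power, and the power term grows as $\varepsilon^{-3}$ in the target gradient norm $\varepsilon$. The converse covers arbitrary codes with memory, feedback, and a bounded number of local gradient evaluations. It rests on an inequality showing that the energy needed by device groups of different sizes adds up. The results assume sufficiently wide layers and enough iterations to amortize start-up, and the converse also assumes a bounded initial loss gap. When round lengths are chosen before the fading is observed, the bounds match up to absolute constants in cost and accuracy in the power-limited regime, and up to one logarithm otherwise. Adapting the lengths of $Q$ rounds to the fading reduces the power term by a factor of at most $O(1+(\ln Q)/K)$.**

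***Index Terms*—Federated learning over-the-air, layer-wise power control, minimax lower bound, one-bit quantization, reverse water-filling**

## I. Introduction

Federated learning (FL) trains a model on data that remain on $K$ devices, which exchange gradient information with a parameter server (PS) [1]. On a wireless uplink, the devices can transmit together and let the multiple access channel (MAC) add their signals. This technique, FL over the air (FLOA) [2], [3], makes the cost of a round independent of $K$. However, the cost still grows with the model, and every update is exposed to noise and fading.

Two remedies are common. First, gradients are compressed, for example to their signs [4], possibly with block-wise scaling and error feedback [5]. Second, the transmit power is controlled [6].

Oh *et al.* [7] combined these remedies at the level of layers. In their sparse one-bit analog aggregation (SOBAA), layer $i$ has $J_i$ parameters and a gradient bound $G_i$. In each round, the PS selects the transmitted layers and their amplitudes by minimizing a convergence bound for that method.

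This leaves the underlying question open. Given the profile $(J_i,G_i)$, how many channel uses does learning require over *all* methods, and what division among the layers attains that number? We answer it for smooth local losses and wide layers.

### A. Related Work

First, some works design transmission methods. Layer-dependent aggregation intervals and compression budgets appear in [8] and [9]. Recursive gradient estimators [10] were combined with compressed gradient differences over noiseless links in [11] and [12]. In private optimization, adding Gaussian noise to gradient differences gives the counterpart of our $\varepsilon^{-3}$ upper bound for a single layer [13], [14]. Our method uses this type of estimator, together with truncated channel inversion [2], differential quantization [15], and Kashin's representation [16].

Second, other works prove converses. The closest are [17] and [18], which treat convex stochastic optimization over a Gaussian channel and a Gaussian MAC. There, an encoder sees only the current gradient at a point chosen by the PS, which excludes error feedback and local steps. The nonconvex bounds of [19] concern a worst-case compressor rather than a channel. None of these bounds depends on a layer profile.

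Our hard losses follow the hidden-chain principle of [20] and [21]. Sign tables weakly biased toward a hidden vector, which we also use, occur in a finite-sum lower bound of Peng *et al.*, as described in [22]. Feedback makes the inputs of a MAC dependent, a difficulty treated for the sum capacity in [23]. We handle it through the relation between mutual information and minimum mean-square error (I-MMSE) [24].

### B. Motivation, Contribution, and Organization

A convergence bound for one method cannot show whether a better compressor, code, or power control exists. Moreover, the error-feedback bound in [7, Theorem 1] contains a constant no smaller than the squared gradient bound, so it does not certify a small gradient. Table I places this work among the earlier ones.

**TABLE I: Guarantees for communication-constrained learning**

| Work | Setting | Layer profile | Communication converse |
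|---|---|---|---|
| [7] | Nonconvex, fading MAC | Yes | None |
| [12] | Nonconvex, noiseless links | No | None |
| [17], [18] | Convex, Gaussian channels | No | Memoryless encoders |
| [19] | Nonconvex, noiseless links | No | Worst-case compressor |
| This work | Nonconvex, fading MAC, wide layers | Yes | Codes with memory, feedback, and local steps |

Under the conditions stated in Section III, our contributions are as follows.

- We express the communication cost through two water levels and attain it with a one-bit method.
- We prove a converse for all protocols with a bounded number of gradient evaluations. Its power term loses no factor depending on the number of layers.
- We prove an energy inequality for nested groups of devices. Different layers are hard for groups of different sizes. A cut-set bound treats one group size at a time, whereas this inequality adds the costs of all sizes.
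- We bound the worst-case benefit of a channel-adaptive compression ratio, the mechanism introduced in [7].

Section II gives the model, and Section III states the results. Section IV presents the method, Section V discusses consequences, and Section VI concludes. The proofs are in the Appendix. Throughout, $C$ and $c$ denote positive absolute constants, $\|\cdot\|$ is the Euclidean norm, and information is measured in bits.

## II. FLOA System Model

### A. Learning Model

The parameter vector $\mathbf w\in\mathbb R^J$ consists of $I$ layers of sizes $J_1,\dots,J_I$. There are $K\ge3$ equally weighted devices, and device $k$ holds a loss $F_k$. The global loss is

$$F(\mathbf w)=\frac1K\sum_{k=1}^K F_k(\mathbf w).\tag{1}$$

We write $\nabla_i$ for the gradient with respect to layer $i$.

### B. Aggregation Model

In each channel use, the PS receives

$$Y=\sum_{k=1}^K h_kX_k+Z,\qquad X_k^2\le P,\tag{2}$$

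where the noises $Z\sim\mathcal N(0,\sigma^2)$ are independent. Let $\gamma=P/\sigma^2$. The real coefficients $h_k$ are constant within a round, i.i.d. over devices and rounds, and known to everyone in their round. They satisfy

$$\Pr(|h_k|\ge 1/2)\ge 1/2,\qquad \mathbb E\,e^{h_k^2/4}\le2.\tag{3}$$

This covers the law $\mathcal N(0,1)$ used in [7], unit-power Rayleigh amplitudes, and the unfaded channel $h_k\equiv1$.

### C. Protocol Model

An *$(N,Q)$-protocol* has at most $Q$ rounds and at most $N$ channel uses in total. Each round proceeds as follows.

1. Each device evaluates its own $F_k$ and $\nabla F_k$ at up to $Q$ points, which it chooses adaptively.
2. The PS chooses the length of the round, possibly zero.
3. In each channel use, $X_k$ is any function of what device $k$ has seen. The PS broadcasts $Y$ immediately and without error.

Finally, the PS outputs $\hat{\mathbf w}$. Randomness, memory, and computation are unrestricted. The limits $N$, $Q$, and $P$ must hold whatever the evaluations return. We set

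$$\mu=\begin{cases}1,&\text{if each length is chosen without the current fading},\\ 1+(\ln Q)/K,&\text{otherwise}.\end{cases}\tag{4}$$

**Remark 1.** This class contains sparsification, quantization, error feedback, local training, and digital coding. It contains SOBAA, for which $N$ bounds the communication cost of [7] summed over rounds.

## III. Convergence Analysis and Converse

### A. Basic Assumptions

**Assumption 1.** *(Loss Gap):* $F(\mathbf 0)-\inf F\le\Delta$.

**Assumption 2.** *(Local Smoothness):* Every $\nabla F_k$ is $L$-Lipschitz.

**Assumption 3.** *(Layer-Wise Gradient Bound):* $\|\nabla_iF_k(\mathbf w)\|\le G_i$ for all $i$, $k$, and $\mathbf w$, where $G_i>0$.

Assumption 2 is stronger than its counterpart in [7], which concerns only $F$. A protocol has *accuracy $\varepsilon$* if $\mathbb E\|\nabla F(\hat{\mathbf w})\|\le\varepsilon$ for all losses satisfying Assumptions 1–3.

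### B. Main Results

Let $G^2=\sum_iG_i^2$. The magnitude per parameter in layer $i$ is $v_i=G_i/\sqrt{J_i}$, and $v_{\max}=\max_iv_i$. For $\kappa\ge1$, define

$$D_\kappa(\theta)=\sum_{i=1}^I J_i\min\left\{v_i^2,\ v_i^{2/3}\theta^{4/3},\ \kappa\theta^2\right\}.\tag{5}$$

This function increases strictly from $0$ to $G^2$ on $[0,v_{\max}]$. Fix $0<\varepsilon<G$, and let the *water level* $\theta_\kappa$ solve $D_\kappa(\theta_\kappa)=\varepsilon^2$. The case $\kappa=1$ is classical reverse water-filling. The *bandwidth term* and the *power term* are

$$N_{\rm B}=\frac{L\Delta}{\theta_1^2},\qquad N_{\rm P}=\frac{L\Delta}{K^2\gamma\,\theta_K^2}.\tag{6}$$

We also use

$$T=\left\lceil\frac{L\Delta}{\varepsilon^2}\right\rceil,\quad \rho_i=\min\left\{K,\max\{1,(v_i/\theta_K)^{2/3}\}\right\},\quad \rho=\max_i\rho_i,\quad \nu=\frac1K+\frac1{K^2\gamma}.\tag{7}$$

Since $D_1(\theta)\le D_K(\theta)\le D_1(\sqrt K\theta)$, we have

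$$\theta_K\le\theta_1\le\sqrt K\,\theta_K.\tag{8}$$

First, **Lemma 1** describes the error of one-bit aggregation.

**Lemma 1.** Suppose that device $k$ holds $\mathbf a_k\in\mathbb R^p$ with $\|\mathbf a_k\|\le A$, where $A$ is known. For every integer $r\ge1$, the PS can form an unbiased estimate $\hat{\mathbf a}$ of $\bar{\mathbf a}=K^{-1}\sum_k\mathbf a_k$ from $2pr$ channel uses in one round, with inputs in $\{0,\pm\sqrt P/(2h_k)\}$. On every coordinate set $\mathcal B$,

$$\mathbb E\|(\hat{\mathbf a}-\bar{\mathbf a})_{\mathcal B}\|^2\le\frac1{K^2}\sum_k\|\mathbf a_{k,\mathcal B}\|^2+\frac{CA^2\nu|\mathcal B|}{pr}.\tag{9}$$

*Proof:* See Appendix A. ∎

Next, **Lemma 2** limits what groups of devices can convey. Let $K'$ be the largest power of $3$ not exceeding $K$. For $1\le l\le\log_3K'$, split $\{1,\dots,K'\}$ into $n_l=3^l$ consecutive sets of equal size, called the *groups of level $l$*.

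**Lemma 2.** Attach a random variable $U_S$ to each group $S$, and let $\Omega$ be a further random variable. Put $O_S=(\Omega,(U_{S'})_{S'\not\subseteq S})$. Suppose that each $X_k$ is a square-integrable function of $\Omega$ and $(U_S)_{S\ni k}$. Let $Y=\sum_kX_k+Z$, where $Z\sim\mathcal N(0,\sigma^2)$ is independent of all these variables. Then

$$\sum_S\frac{\mathsf I(U_S;Y\mid O_S)}{|S|}\le\frac{1}{2\sigma^2\ln2}\sum_k\mathbb EX_k^2,\tag{10}$$

where the sum runs over the groups of all levels.

*Proof:* See Appendix B. ∎

The lemma needs no independence among the $U_S$, so it remains valid after feedback. Based on these lemmas, we obtain the main results.

**Theorem 1.** *(Achievability):* Suppose that

$$T\ge\rho\log_2(2v_{\max}/\theta_K),\qquad \min_iJ_i\ge\ln(KJTG/\varepsilon).\tag{11}$$

Under **Assumptions 1–3**, Algorithm 1 has accuracy $C\varepsilon$ and uses

$$N\le C\,(N_{\rm B}+N_{\rm P})\tag{12}$$

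channel uses. It is an $(N,N)$-protocol with $\mu=1$ and inputs in $\{0,\pm\sqrt P/(2h_k)\}$.

*Proof:* See Appendix C. ∎

**Theorem 2.** *(Converse):* There are absolute constants $C$ and $c$ for which the following holds. Suppose that

$$T\ge3\rho,\qquad L\Delta\le G^2,\qquad \min_iJ_i\ge C\big(I+T\ln(KQT)\big).\tag{13}$$

Then every $(N,Q)$-protocol with accuracy $c\varepsilon$ under **Assumptions 1–3** satisfies

$$N\ge c\max\left\{\frac{N_{\rm P}}{\mu},\ \frac{N_{\rm B}}{\ln(2+\mu K^2\gamma)}\right\}.\tag{14}$$

*Proof:* See Appendix D. ∎

For $\mu=1$, the theorems match up to absolute constants in cost and accuracy whenever $N_{\rm P}\ge N_{\rm B}$. We call this the *power-limited regime*. Otherwise, they match up to the logarithm in (14). For energy on the unfaded channel, no logarithm is lost at any peak power.

**Corollary 1.** Let $h_k\equiv1$, assume (11) and (13), and put $E^*=\sigma^2L\Delta/(K^2\theta_K^2)$. Accuracy $C\varepsilon$ is attainable with total transmit energy at most $CE^*$ per device. No $(N,Q)$-protocol with a hard energy budget of $cE^*$ per device has accuracy $c\varepsilon$, however large $N$ and $P$ are.

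*Proof:* Run Algorithm 1 with $\gamma$ lowered to $\min\{\gamma,K^{-2}\}$. Then $N_{\rm B}\le N_{\rm P}$ by (8), which gives the first claim. The second is (32) in Appendix D. ∎

**Remark 2.** Only $\ln Q$ enters (13), so the converse allows exponentially many evaluations in $\min_iJ_i/T$. If (13) fails, Theorem 2 can still be applied to any subclass that satisfies it, obtained by lowering $\Delta$ or deleting narrow layers.

## IV. Joint Design of Compression and Transmission

### A. Layer-Wise Allocation

The water levels divide the layers into three types.

- *Masked layers* have $v_i\le\theta_1$. They are never transmitted or updated.
- *Analog layers* have $\theta_1<v_i\le K^{3/2}\theta_K$. Each forms one block.
- *Tracked layers* have $v_i>K^{3/2}\theta_K$. Together they form one block, denoted by $*$, with $\rho_*=K$.

Let $J_b$ be the size of block $b$, and let $J_0=\sum_bJ_b$. The amplitude bounds and repetition numbers are

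$$A_b=\theta_K\rho_b^{3/2}\sqrt{J_b},\qquad r_b=\lceil\nu\rho_b\rceil,\qquad r_0=\left\lceil\frac{\nu\varepsilon^2}{\theta_K^2J_0}\right\rceil.\tag{15}$$

For an analog layer, $A_b=G_b$.

In the tracked block, the gradient may exceed $A_*$. Device $k$ and the PS therefore share a reference $\bar{\mathbf g}_k$ and a radius $R$ with $\|\nabla_*F_k(\mathbf w)-\bar{\mathbf g}_k\|\le R$. A *refinement* halves $R$ as follows. Fix a $\frac12$-net of the unit ball with at most $5^{J_*}$ points. Each device sends the index of the net point closest to $(\nabla_*F_k-\bar{\mathbf g}_k)/R$, using the binary code of Appendix C. Both sides add $R$ times that point to $\bar{\mathbf g}_k$.

### B. Transmission Algorithm

In iteration $t$, the PS obtains a gradient estimate $\hat{\mathbf g}_b^t$ and a gradient-difference estimate $\hat{\mathbf d}^t$. It combines them with a memory of $\rho_b$ iterations:

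$$\mathbf m_b^t=\left(1-\rho_b^{-1}\right)\left(\mathbf m_b^{t-1}+\hat{\mathbf d}_b^t\right)+\rho_b^{-1}\hat{\mathbf g}_b^t.\tag{16}$$

The vector $\mathbf m^t$ is zero on masked layers. With $\mathbf 0/0=\mathbf 0$, the update is

$$\mathbf w^{t+1}=\mathbf w^t-\frac{\varepsilon}{L}\frac{\mathbf m^t}{\|\mathbf m^t\|}.\tag{17}$$

**Algorithm 1** Water-Filling One-Bit Aggregation

1. Set $\mathbf w^1=\mathbf 0$, $\bar{\mathbf g}_k=\mathbf 0$, and $R=(\sum_{i\text{ tracked}}G_i^2)^{1/2}$.
2. For $t=1,\dots,T$:
   - (a) If there is a tracked block, refine while $R>A_*$.
   - (b) For each block, obtain $\hat{\mathbf g}_b^t$ from the local gradients at $\mathbf w^t$ by Lemma 1 with $(A_b,r_b)$. In the tracked block, the devices subtract their references and the PS adds back the mean reference.
   - (c) If $t=1$, perform (b) in $\lceil\rho\rceil$ separate rounds and let $\mathbf m^1$ be the average.
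   - (d) If $t>1$, obtain $\hat{\mathbf d}^t$ by Lemma 1 with $(\varepsilon,r_0)$ from the unmasked parts $\mathbf d_k^t$ of $\nabla F_k(\mathbf w^t)-\nabla F_k(\mathbf w^{t-1})$. Use the same round as in (b), and apply (16).
   - (e) Apply (17) and increase $R$ by $\varepsilon$.
3. Return one of $\mathbf w^1,\dots,\mathbf w^T$ uniformly at random.

## V. Consequences

This section assumes (11) and (13).

### A. Effect of Layer Profile

Suppose that $\theta_K\le v_i\le K^{3/2}\theta_K$ for all $i$. Solving (5) gives

$$N_{\rm P}=\frac{L\Delta\,\Phi}{K^2\gamma\,\varepsilon^3},\qquad \Phi=\Big(\sum_i(J_iG_i)^{2/3}\Big)^{3/2}.\tag{18}$$

Up to rounding, (15) gives each parameter of an analog layer a number of gradient repetitions proportional to $(v_i^2)^{1/3}$.

For comparison, uncoded transmission of a fresh gradient with $N_i$ channel uses for layer $i$ has noise variance $\sum_iJ_iG_i^2/(K^2\gamma N_i)$. Minimizing it gives the square-root rule $N_i/J_i\propto(v_i^2)^{1/2}$. Keeping it at $\varepsilon^2$ for $T$ iterations costs order $L\Delta(\sum_iG_i\sqrt{J_i})^2/(K^2\gamma\varepsilon^4)$. Thus, learning is cheaper than repeated averaging, and the two lead to different allocations.

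By Hölder's inequality, $\Phi\le JG$, which is the value for a single layer with the same $J$ and $G$. The gap can be large. Two layers with $J_1G_1=J_2G_2$ give $JG/\Phi\ge J_2/(3J_1)$.

### B. Effect of Device Population

If all layers are tracked, then $N_{\rm P}=JL\Delta/(K\gamma\varepsilon^2)$, and the gradient bounds play no role. As $K$ grows, layers leave the tracked type in increasing order of $v_i$. Once none is tracked, $N_{\rm P}$ decreases as $K^{-2}$. For one layer,

$$N_{\rm P}=\frac{JL\Delta}{K^2\gamma\,\varepsilon^2}\min\left\{K,\frac G\varepsilon\right\}.\tag{19}$$

### C. Effect of Network Condition

The power-limited regime is $\gamma\le\theta_1^2/(K^2\theta_K^2)$. By (8), this threshold lies between $K^{-2}$ and $K^{-1}$. For $\mu=1$, raising the power beyond it saves at most a logarithmic factor.

Algorithm 1 has a fixed schedule. By (14), a channel-adaptive compression ratio can reduce the power term by a factor of at most $O(1+(\ln Q)/K)$. This is a constant whenever $Q\le e^K$.

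## VI. Conclusion

For smooth local losses and wide layers, under (11) and (13), two water levels govern the communication cost of FLOA. Synchronized layer masking and one-bit signaling attain this cost, provided that gradient differences are transmitted and each layer has its own memory length. We have not optimized the constants. The logarithmic gap in the bandwidth term remains open, as do the cases of narrow layers and $L\Delta>G^2$.

## Appendix

### A. Proof of Lemma 1

By Kashin's representation theorem [16], there is a $p\times2p$ matrix $\mathbf U$ with $\mathbf U\mathbf U^\top=\mathbf I$ such that every $\mathbf a\in\mathbb R^p$ equals $\mathbf U\mathbf f$ for some $\mathbf f$ with $\|\mathbf f\|_\infty\le C\|\mathbf a\|/\sqrt p$. Write $\mathbf a_k=\mathbf U\mathbf f_k$ with $\|\mathbf f_k\|_\infty\le B=CA/\sqrt p$.

Let $\iota_k$ indicate $|h_k|\ge1/2$, and let $q=\mathbb E\iota_k\ge1/2$. For each coefficient $j$, device $k$ draws $r$ independent signs with mean $f_{k,j}/B$. If $\iota_k=1$, it sends each sign multiplied by $\sqrt P/(2h_k)$. Otherwise, it is silent. The PS multiplies the average of the $r$ outputs by $2B/(qK\sqrt P)$ to obtain $\hat f_j$, and sets $\hat{\mathbf a}=\mathbf U\hat{\mathbf f}$.

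Given the fading, the $\hat f_j$ are independent, with variance at most

$$\frac{B^2(K+4/\gamma)}{q^2K^2r}\le\frac{16B^2\nu}{r}.$$

Hence, $\hat{\mathbf a}$ has conditional covariance at most $(16B^2\nu/r)\mathbf I$. Its conditional mean is $(qK)^{-1}\sum_k\iota_k\mathbf a_k$. This vector has mean $\bar{\mathbf a}$, and its total variance on $\mathcal B$ is $\frac{1-q}{qK^2}\sum_k\|\mathbf a_{k,\mathcal B}\|^2$. Adding the two variances gives (9). ∎

### B. Proof of Lemma 2

By scaling, take $\sigma=1$. Put $X=\sum_kX_k$, $X_S=\sum_{k\in S}X_k$, and $Y_s=\sqrt sX+Z$. The I-MMSE relation [24], applied conditionally on any $O$ such that $Z$ is independent of $(X,O)$, states that

$$\mathsf I(X;Y\mid O)=\frac1{2\ln2}\int_0^1\mathbb E\big(X-\mathbb E[X\mid Y_s,O]\big)^2\,ds.$$

Define

$$\alpha_s(S)=\mathbb E\big(\mathbb E[X_S\mid Y_s,O_S]\big)^2,\qquad \alpha_s^+(S)=\mathbb E\big(\mathbb E[X_S\mid Y_s,O_S,U_S]\big)^2.$$

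The chain rule gives $\mathsf I(U_S;Y\mid O_S)=\mathsf I(X;Y\mid O_S)-\mathsf I(X;Y\mid O_S,U_S)$. Since $X-X_S$ is a function of $O_S$, the two mean-square errors equal $\mathbb EX_S^2-\alpha_s(S)$ and $\mathbb EX_S^2-\alpha_s^+(S)$. Therefore,

$$\mathsf I(U_S;Y\mid O_S)=\frac1{2\ln2}\int_0^1\big(\alpha_s^+(S)-\alpha_s(S)\big)\,ds.\tag{20}$$

Let $S$ split into $S_1,S_2,S_3$ at the next level. Each $O_{S_j}$ contains $(O_S,U_S)$. By the Cauchy–Schwarz and conditional Jensen inequalities, $\alpha_s^+(S)\le3\sum_j\alpha_s(S_j)$. Equivalently,

$$\frac{\alpha_s^+(S)}{|S|}\le\sum_{j=1}^3\frac{\alpha_s(S_j)}{|S_j|}.$$

For a singleton, $\alpha_s^+(\{k\})\le\mathbb EX_k^2$. Thus, $\sum_S(\alpha_s^+(S)-\alpha_s(S))/|S|$ telescopes over the levels and is at most $\sum_k\mathbb EX_k^2$. Integrating and using (20) proves (10). ∎

### C. Proof of Theorem 1

Write $\theta=\theta_K$. The definitions of the water levels and (8) give

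$$\sum_{i\text{ masked}}G_i^2\le\varepsilon^2,\qquad J_0\le\frac{\varepsilon^2}{\theta_1^2},\qquad\sum_b\theta^2\rho_bJ_b\le\varepsilon^2.\tag{21}$$

By Assumption 2 and (17), each local gradient moves by at most $\varepsilon$ per iteration. All norm bounds required by Lemma 1 therefore hold as long as the refinements are decoded correctly. After a decoding error, a device replaces any vector that violates its bound by zero.

*1) Refinements.* Suppose that there is a tracked block, so that $\rho=K$. Put $t_0=\log_2(2v_{\max}/\theta)>1$. At most $t_0$ refinements occur in the first iteration. Each later one lowers $R$ by more than $A_*/2$ and leaves $R>A_*/2$. Their total number is thus at most

$$2t_0+2T\varepsilon/A_*\le4TJ,\tag{22}$$

where we used (11) and $\varepsilon^2\le KJ\theta^2$.

Let $\Lambda=\ln(KJTG/\varepsilon)$ and $V=K+4/\gamma$, and note that $1\le\Lambda\le J_*$. A refinement occupies $\lceil8\Lambda\rceil$ rounds of $\lceil12VJ_*/\Lambda\rceil$ channel uses each. Its length $N'$ satisfies $96VJ_*\le N'\le CK^2\nu J_*$. Each device uses a fresh codebook of independent uniform signs, shared with the PS, and transmits as in Appendix A. The PS decodes device $k$ by maximum correlation over the uses with $\iota_k=1$.

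By Hoeffding's inequality, at least $N'/4$ uses have $\iota_k=1$, except with probability $e^{-\Lambda}$. Condition on the fading and the messages. In each such use, $2Y/\sqrt P=s+W$, where $s$ is the transmitted sign and $W$ is independent of $s$ with $\mathbb Ee^{xW}\le e^{x^2V/2}$. For the sign $s'$ of a competing codeword,

$$\mathbb E\exp\left(-\frac{(s-s')(s+W)}{2V}\right)\le\frac{1+e^{-1/(2V)}}2\le e^{-1/(8V)}.$$

The Chernoff and union bounds give an error probability of at most $e^{-\Lambda}+5^{J_*}e^{-N'/(32V)}\le2e^{-\Lambda}$.

By (22), some decoding error occurs with probability at most $8\varepsilon/G$. Since $\|\nabla F\|\le G$, this adds at most $8\varepsilon$ to the accuracy. We may therefore analyze the run in which all indices are delivered correctly.

*2) Tracking error.* Let $\mathbf e^t=\mathbf m^t-\nabla F(\mathbf w^t)$. By (9), (15), and $\rho_b\le K$, the total variances conditional on the past satisfy

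$$\operatorname{Var}\hat{\mathbf g}_b^t\le\frac{CA_b^2}{\rho_b}=C\theta^2\rho_b^2J_b,\qquad \operatorname{Var}\hat{\mathbf d}_b^t\le\frac1{K^2}\sum_k\|\mathbf d_{k,b}^t\|^2+C\theta^2J_b.$$

Both estimates are conditionally unbiased. Hence, $\mathbb E\|\mathbf e_b^1\|^2\le C\theta^2\rho_bJ_b$, and (16) gives

$$\mathbb E\|\mathbf e_b^t\|^2\le(1-\rho_b^{-1})\mathbb E\|\mathbf e_b^{t-1}\|^2+C\theta^2J_b+\frac2{K^2}\sum_k\mathbb E\|\mathbf d_{k,b}^t\|^2.$$

Summing over $t$ and using $\rho_b\le\min\{K,T\}$, we obtain

$$\frac1T\sum_t\mathbb E\|\mathbf e_b^t\|^2\le C\theta^2\rho_bJ_b+\frac2{KT}\sum_{t\ge2}\sum_k\mathbb E\|\mathbf d_{k,b}^t\|^2.$$

Now sum over blocks and add the masked layers. By (21) and $\|\mathbf d_k^t\|\le\varepsilon$,

$$\frac1T\sum_t\mathbb E\|\mathbf e^t\|^2\le C\varepsilon^2.\tag{23}$$

*3) Descent.* We have $\langle\nabla F(\mathbf w^t),\mathbf m^t/\|\mathbf m^t\|\rangle\ge\|\nabla F(\mathbf w^t)\|-2\|\mathbf e^t\|$. By smoothness,

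$$F(\mathbf w^{t+1})\le F(\mathbf w^t)-\frac\varepsilon L\left(\|\nabla F(\mathbf w^t)\|-2\|\mathbf e^t\|-\frac\varepsilon2\right).$$

Summing and applying (23) gives $\mathbb E\|\nabla F(\hat{\mathbf w})\|\le L\Delta/(T\varepsilon)+C\varepsilon\le(C+1)\varepsilon$.

*4) Cost.* By (15) and (21), steps (b) and (d) take at most $4J_0+4\nu\varepsilon^2/\theta^2$ uses per iteration. Step (c) costs no more than $\lceil\rho\rceil\le T$ iterations. By (22), the refinements take at most

$$CK^2\nu J_*\left(t_0+\frac{T\varepsilon}{\theta K^{3/2}\sqrt{J_*}}\right)\le\frac{2CT\nu\varepsilon^2}{\theta^2}$$

uses, because $KJ_*\le\varepsilon^2/\theta^2$ and $Kt_0\le T$. Finally, $T\ge2$ implies $T\varepsilon^2\le2L\Delta$, and (8) gives $\nu/\theta^2\le1/\theta_1^2+1/(K^2\gamma\theta^2)$. This proves (12). ∎

### D. Proof of Theorem 2

We build losses whose gradient remains large until a sequence of locks has been opened. The key to each lock is a sum of shares held by the groups of one level. Layers with larger $v_i$ support more groups. We show that the groups must convey a constant fraction of their shares on average, and then apply Lemma 2.

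*1) A chain of locks.* Define

$$\chi(s)=\begin{cases}1,&s\le1,\\1-2(s-1)^2,&1\le s\le3/2,\\2(2-s)^2,&3/2\le s\le2,\\0,&s\ge2,\end{cases}\qquad \phi(s)=\int_0^s\chi(|x|)\,dx,\qquad\psi(s)=|s|-\phi(|s|).$$

These functions have bounded Lipschitz derivatives. Moreover, $|\phi|\le3/2$, $\psi\ge0$, and

$$(\chi')^2=8\min\{\chi,1-\chi\}.\tag{24}$$

Let $\mathcal U$ be a maximal subset of the ball of radius $8$ in $\mathbb R^d$ with pairwise distances greater than $4$. Balls of radius $4$ around its points cover that ball, so $|\mathcal U|\ge2^d$.

A chain has $n$ groups and $M\ge1$ stages. Stage $t$ has a point $\mathbf u_t\in\mathcal U$ and one share $\boldsymbol\xi_{S,t}\in\{\pm1\}^p$ per group. We require that the key $\boldsymbol\omega_t=\sum_S\boldsymbol\xi_{S,t}$ lie in $\{\pm1\}^p$. The variables are $\mathbf x=(\mathbf x_1,\dots,\mathbf x_M)\in(\mathbb R^d)^M$ and $\mathbf y\in\mathbb R^p$. With $\hat y_j=\sqrt p\,y_j$ and $\beta=10^{-3}$, put

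$$z_t=\chi(\|\mathbf x_t-\mathbf u_t\|),\qquad e_t=z_t+\sum_{s<t}(1-z_s),\qquad a_t=\chi(4e_t),$$

$$\delta_t=\frac1p\sum_j\chi(1+\omega_{t,j}\hat y_j),\qquad b_t=\chi(\delta_t/\beta),\qquad \zeta_t=2-\phi\big(\|\mathbf x_t-\mathbf u_t\|^2/576\big).$$

Here, $a_t$ selects the first unfinished stage, and $b_t$ tests whether $\mathbf y$ matches its key. Group $S$ receives $H_S=H^0+\eta H_S^1$, where

$$\begin{aligned}H^0&=\sum_t\big[\psi(\|\mathbf x_t\|/8)-z_t\big],\\ H_S^1&=\frac1p\sum_j\psi(\hat y_j)-\sum_ta_t\Big[\frac np\sum_j\xi_{S,t,j}\,\phi(\hat y_j)+b_t\zeta_t\Big].\end{aligned}\tag{25}$$

The average $\bar H=H^0+\eta\bar H^1$ over groups is obtained by replacing $n\xi_{S,t,j}$ with $\omega_{t,j}$.

**Lemma 3.** There are absolute constants $\eta,c_0,C_0>0$ such that:

1. $\nabla H_S$ is $C_0n$-Lipschitz, $\|\nabla_{\mathbf x}H_S\|\le C_0(\sqrt M+n)$, and $\|\nabla_{\mathbf y}H_S\|_\infty\le C_0n/\sqrt p$.
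2. $\bar H(\mathbf 0)-\inf\bar H\le C_0M$.
3. $\|\nabla\bar H\|\ge c_0$ wherever $z_t\le1/2$ for some $t$.

*Proof:* See Appendix E. ∎

*2) The layered instance.* Fix $\kappa\in\{1,K\}$ and put $\theta=\theta_\kappa$. Define $\rho_i$ as in (7) with $\kappa$ in place of $K$, and let $\tilde J_i=\min\{J_i,G_i^2/\theta^2\}$. Then

$$\sum_i\rho_i\tilde J_i=\frac{\varepsilon^2}{\theta^2},\qquad\theta^2\rho_i^3\tilde J_i\le G_i^2.\tag{26}$$

Assign layer $i$ to level $l(i)=\max\{1,\lfloor\log_3\rho_i\rfloor\}$. Thus, $\rho_i/3\le n_{l(i)}\le\min\{3\rho_i,K'\}$. Let $p_l=\sum_{i:l(i)=l}\lfloor\tilde J_i/2\rfloor$. From now on, sums over $l$ include only levels with $p_l>0$.

A layer with $v_i=v_{\max}>\theta$ has $\tilde J_i=J_i$ and belongs to the highest such level $l^*$. Hence, $p_{l^*}\ge\min_iJ_i/3$, and $\varepsilon^2/\theta^2\ge\min_iJ_i\ge270I$ by (13). Every layer satisfies $n_{l(i)}\lfloor\tilde J_i/2\rfloor\ge\rho_i\tilde J_i/9-3$, since either $\tilde J_i=J_i\ge2$ or $\rho_i=1$. Therefore,

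$$\frac{\varepsilon^2}{10\theta^2}\le\sum_ln_lp_l\le\frac{3\varepsilon^2}{2\theta^2}.\tag{27}$$

Level $l$ carries one chain with parameters $n_l$, $p_l$, and $M_l=\lfloor T/n_l\rfloor\ge1$. Note that $\sum_lM_l\le T/2$. Let $\bar Q=KQ^2$ and $d=\lceil\log_2(100(\bar Q+1)T)\rceil$.

The variable $\mathbf y^{(l)}$ consists of $\lfloor\tilde J_i/2\rfloor$ coordinates from each layer of level $l$. By (13), every layer has $d\sum_lM_l$ further coordinates, which form a vector $\mathbf w_i'$. We define the concatenation of all $\mathbf x^{(l)}$ to be $\sum_i(G_i/G)\mathbf w_i'$. The linear map from $\mathbf w$ to all chain variables has orthonormal rows, so it preserves gradient norms and smoothness bounds.

For a small absolute constant $a>0$, set $\varepsilon_l=a\theta\sqrt{n_lp_l}$ and $\lambda_l=3C_0n_l\varepsilon_l/L$. Let $F_k=0$ for $k>K'$. For $k\le K'$, let

$$F_k(\mathbf w)=\frac K{K'}\sum_l\varepsilon_l\lambda_l\,H^{(l)}_{S(l,k)}\big(\mathbf x^{(l)}/\lambda_l,\ \mathbf y^{(l)}/\lambda_l\big),\tag{28}$$

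where $S(l,k)$ is the level-$l$ group containing $k$. Then $F=\sum_l\varepsilon_l\lambda_l\bar H^{(l)}$, with the same scaled arguments.

We check the assumptions using Lemma 3 and $K/K'\le3$.

- The chains use separate variables, so $\nabla F_k$ is $L$-Lipschitz.
- By (27) and $T\varepsilon^2\le2L\Delta$, the loss gap is at most $3C_0^2\sum_ln_lM_l\varepsilon_l^2/L\le9C_0^2a^2\Delta$.
- By (26), the $\mathbf y$-part of $\nabla_iF_k$ has norm at most $3C_0a\theta n_{l(i)}^{3/2}\tilde J_i^{1/2}\le16C_0aG_i$.
- The whole $\mathbf x$-gradient has squared norm at most $18C_0^2\sum_l\varepsilon_l^2(M_l+n_l^2)\le18C_0^2a^2(3L\Delta+27G^2)\le540C_0^2a^2G^2$. Layer $i$ receives $G_i/G$ times this vector.

Thus, Assumptions 1–3 hold when $a$ is small enough.

We now draw the instance at random. Each $\mathbf u_t$ is uniform on $\mathcal U$. For each level, stage, and coordinate, $(\xi_{S,t,j})_S$ is uniform on the sign vectors whose sum is $\pm1$. All these choices are independent. Let $U_S$ collect the shares of group $S$. It is constant if its level carries no chain.

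*3) A refereed run.* Consider a protocol with accuracy $c\varepsilon$. By padding, assume that it has exactly $Q$ rounds, $N$ channel uses, and $\bar Q$ evaluations, made in a fixed device order.

We define a second run with the same randomness, fading, and noise. Initially, all stages are *locked*. At each evaluation, a referee examines the first locked stage $t$ of every chain, using the scaled variables of the evaluation point. If $\delta_t\le2\beta$, the referee unlocks that stage and enters its key in a public record. The evaluation is then answered from (28), with $z_t$ and $b_t$ replaced by zero for all stages that remain locked.

Call an evaluation point, or the output, *lucky* if $\|\mathbf x_t-\mathbf u_t\|\le2$ for a stage that was locked just before it. The refereed run does not depend on $\mathbf u_t$ while stage $t$ is locked. Also, at most one point of $\mathcal U$ lies within distance $2$ of any point. Hence, a lucky point occurs with probability at most $(\bar Q+1)T2^{-d}\le1/100$.

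An evaluation that is not lucky receives the true answer. Indeed, let $t$ be the first stage of a chain that was locked before it. Near the point, $z_s=0$ for all $s\ge t$, and so $a_s=0$ for all $s>t$. Stage $t$ is either unlocked by this evaluation or has $b_t=0$ nearby. Thus, the two runs coincide unless a lucky point occurs.

Call a chain *unfinished* if it has a locked stage at the end of the refereed run, and let $\pi_l$ be the probability of this event. Put $W=\sum_{l\text{ unfinished}}\varepsilon_l^2/\sum_l\varepsilon_l^2\in[0,1]$. If no point is lucky, Lemma 3 and (27) give

$$\|\nabla F(\hat{\mathbf w})\|\ge c_0a\varepsilon\sqrt{W/10}\ge c_0a\varepsilon W/\sqrt{10}.$$

For small enough $c$, it follows that $\mathbb EW\le1/48$.

Let $\Gamma_l=M_lp_ln_l^2$ and $\Gamma=\sum_l\Gamma_l$. Since $Tn_lp_l/2\le\Gamma_l\le Tn_lp_l$, we obtain

$$\sum_l\Gamma_l\pi_l\le\frac\Gamma{24},\qquad\Gamma\ge\frac{L\Delta}{20\theta^2}.\tag{29}$$

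*4) Information required.* The rest of the proof concerns the refereed run. Let $\Omega$ contain all protocol randomness, all fading coefficients, and all points $\mathbf u_t$. Define $O_S$ as in Lemma 2. Let $\mathcal R$ be the chronological record of the channel outputs and of the referee's entries, including empty entries.

At any time, the state of device $k$ is a function of $\Omega$, the record so far, and $(U_S)_{S\ni k}$. Whether the next item is an entry or a channel output is determined by $\Omega$ and the record so far. Define

$$\mathcal I_S=\sum_{\tau=1}^N\mathsf I(U_S;Y_\tau\mid O_S,\text{ record before }Y_\tau).$$

Fix a group $S$ of level $l$. In each coordinate, the other shares sum to zero with probability $(n_l+1)/(2n_l)$. In that case, the key bit is uniform given $O_S$. Otherwise, it is determined by $O_S$. The keys of the chain are functions of $(U_S,O_S)$, and $\mathcal R$ lists all of them when the chain is finished. Therefore,

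$$\mathsf I(U_S;\mathcal R\mid O_S)\ge M_lp_l\left(\frac{n_l+1}{2n_l}-\pi_l\right).\tag{30}$$

By the chain rule, the left side is at most $\mathcal I_S$ plus the sum of the entropies of the entries, each conditioned on $O_S$ and the earlier record. We bound this sum by the expected log-loss of a sequential probability assignment.

For each evaluation and each chain, assign probability $1/\bar Q$ to an unlocking. Describing when the unlockings occur then costs at most

$$\sum_{l'}(M_{l'}\log_2\bar Q+2)\le\Lambda_0:=T\log_2(2\bar Q)$$

bits. The cost of describing an announced key of level $l'$ falls into three cases.

- If $l'<l$, the key is determined by $O_S$ and costs nothing.
- If $l'\ge l$ and the evaluating device is outside $S$, the evaluation point is known. Since $\delta_t\le2\beta$, the key is within Hamming distance $2\beta p_{l'}$ of the sign vector of $\mathbf y^{(l')}$. The binary entropy of $2\beta$ is below $1/27$, so the key costs at most $p_{l'}/27$ bits.
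- If $l'\ge l$ and the evaluating device is in $S$, the key costs at most $p_{l'}$ bits. For each unlocking, this case applies to at most one group of level $l$.

Summing (30) over the groups of level $l$ gives

$$\sum_{S\text{ of level }l}\mathcal I_S\ge M_lp_l\left(\frac{n_l+1}2-n_l\pi_l\right)-n_l\Lambda_0-\sum_{l'\ge l}M_{l'}p_{l'}\left(\frac{n_l}{27}+1\right).$$

Multiply by $n_l$ and sum over $l$. We use $\sum_{l\le l'}n_l\le\frac32n_{l'}$ and $\sum_{l\le l'}n_l^2\le\frac98n_{l'}^2$ to obtain

$$\sum_ln_l\sum_{S\text{ of level }l}\mathcal I_S\ge\sum_l\Gamma_l\left(\frac12-\frac1{n_l}-\frac1{24}-\pi_l\right)-\frac98n_{l^*}^2\Lambda_0.$$

By (13), $p_{l^*}\ge27\Lambda_0$, so the last term is at most $\Gamma/24$ in magnitude. With $n_l\ge3$ and (29),

$$\sum_ln_l\sum_{S\text{ of level }l}\mathcal I_S\ge\frac\Gamma8-\frac\Gamma{24}-\frac\Gamma{24}\ge\frac{L\Delta}{480\,\theta^2}.\tag{31}$$

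*5) Information available.* Let $\mathcal E=\mathbb E\sum_{\tau,k}(h_{k,\tau}X_{k,\tau})^2$.

First, take $\kappa=K$. Apply Lemma 2 at each channel use, with inputs $h_kX_k$ and with the earlier record added to $\Omega$. Since $1/|S|=n_l/K'$ at level $l$, (31) gives

$$\mathcal E\ge\frac{c\,\sigma^2L\Delta}{K\theta_K^2}.\tag{32}$$

If round lengths do not depend on the current fading, then $\mathcal E\le NPK\,\mathbb Eh_k^2\le4NPK$ by (3) and Jensen's inequality. In general, (3) and Jensen's inequality give

$$\mathcal E\le NP\,\mathbb E\max_{\text{rounds}}\sum_kh_k^2\le4NP\ln(Q2^K).$$

In both cases, $\mathcal E\le4\mu KNP$. Hence, (32) yields $N\ge cN_{\rm P}/\mu$.

Second, take $\kappa=1$. Only level $1$ occurs, so one of its three groups has $\mathcal I_S\ge cL\Delta/\theta_1^2$ by (31). The Gaussian capacity bound, the Cauchy–Schwarz inequality, and concavity give

$$\mathcal I_S\le\frac N2\log_2\left(1+\frac{K\mathcal E}{N\sigma^2}\right)\le\frac N2\log_2(1+4\mu K^2\gamma).$$

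This gives the other term of (14). ∎

### E. Proof of Lemma 3

*Part 1.* The function $H^0$ is a sum over separate blocks. Its gradient is therefore $C$-Lipschitz and has norm at most $C\sqrt M$. Likewise, $\nabla e_t$ is $C$-Lipschitz.

By (24), $\|\nabla e_t\|^2\le8e_t$. The function $a_t$ and its gradient vanish unless $e_t<1/2$, and there $\|\nabla e_t\|\le2$. Hence, $\nabla a_t$ is bounded and Lipschitz with absolute constants. The same holds for $\nabla\zeta_t$.

If each $f_j$ has a bounded Lipschitz derivative, then $p^{-1}\sum_jf_j(\sqrt p\,y_j)$ has a $C$-Lipschitz gradient with entries at most $C/\sqrt p$ in magnitude. This applies to $\delta_t$ and to the averages in (25). The same conclusion follows for $b_t$.

By the product rule, the $t$-th summand of $H_S^1$ has a $Cn$-Lipschitz gradient. Its $\mathbf x$-part has norm at most $Cn$, and its $\mathbf y$-entries are at most $Cn/\sqrt p$ in magnitude. For $t<t'$, we have $e_t+e_{t'}\ge z_t+(1-z_t)=1$. Thus, at most one summand is active at any point, and at most two contribute to a difference of gradients.

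This proves part 1 for every $\eta\le1$. The same argument gives $\|\nabla_{\mathbf x}\bar H^1\|\le C_1$ for an absolute constant $C_1\ge1$. We fix $\eta=1/(4C_1)$.

*Part 2.* We have $\bar H(\mathbf 0)\le0$, $H^0\ge-M$, and $\bar H^1\ge-7/2$.

*Part 3.* Let $t$ be the first index with $z_t\le1/2$. Then $e_t=\sum_{s\le t}\min\{z_s,1-z_s\}$. For $\mathbf x_s\ne\mathbf u_s$, let $\partial_s$ be the derivative in the unit direction of $\mathbf x_s-\mathbf u_s$. Since $\|\mathbf u_s\|\le8$, we have $\partial_s\psi(\|\mathbf x_s\|/8)\ge0$. Hence, $\partial_sH^0\ge|\chi'(\|\mathbf x_s-\mathbf u_s\|)|$.

If $e_t>1/4$, then (24) gives $\|\nabla H^0\|^2\ge8e_t>2$, and $\|\nabla\bar H\|\ge\sqrt2-1/4$.

Now let $e_t\le1/4$. Then $a_t=1$, $\nabla a_t=\mathbf 0$, and the other summands are inactive. There are two cases.

First, suppose that $\delta_t>\beta$. More than $\beta p$ coordinates have $\omega_{t,j}\hat y_j<1$. For each of them, $\psi'(\omega_{t,j}\hat y_j)-\chi(|\hat y_j|)=-1$. Since $\chi'\le0$ and $\zeta_t>0$,

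$$\omega_{t,j}\frac{\partial\bar H}{\partial y_j}=\frac\eta{\sqrt p}\left[-1-\frac{\zeta_t}\beta\chi'(\delta_t/\beta)\,\chi'(1+\omega_{t,j}\hat y_j)\right]\le-\frac\eta{\sqrt p}.$$

Thus, $\|\nabla\bar H\|\ge\eta\sqrt\beta$.

Second, suppose that $\delta_t\le\beta$, so that $b_t=1$. Put $r=\|\mathbf x_t-\mathbf u_t\|$, which exceeds $1$ because $z_t\le1/4$. Then

$$\partial_t\bar H\ge\partial_t\psi(\|\mathbf x_t\|/8)+\frac{\eta r}{288}\chi(r^2/576),$$

and both terms are nonnegative. If $r\le24$, the second is at least $\eta/288$. If $r>24$, then $\|\mathbf x_t\|>16$, and the first is at least $\frac18\cdot\frac{\|\mathbf x_t\|-8}{\|\mathbf x_t\|+8}\ge\frac1{24}$.

Hence, part 3 holds with $c_0=\eta/288$. ∎

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

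[2] G. Zhu, Y. Wang, and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," *IEEE Trans. Wireless Commun.*, vol. 19, no. 1, 2020.

[3] M. M. Amiri and D. Gündüz, "Federated learning over wireless fading channels," *IEEE Trans. Wireless Commun.*, vol. 19, no. 5, 2020.

[4] G. Zhu, Y. Du, D. Gündüz, and K. Huang, "One-bit over-the-air aggregation for communication-efficient federated edge learning: Design and convergence analysis," *IEEE Trans. Wireless Commun.*, vol. 20, no. 3, 2021.

[5] S. Zheng, Z. Huang, and J. T. Kwok, "Communication-efficient distributed blockwise momentum SGD with error-feedback," in *Proc. NeurIPS*, 2019.

[6] X. Cao, G. Zhu, J. Xu, Z. Wang, and S. Cui, "Optimized power control design for over-the-air federated edge learning," *IEEE J. Sel. Areas Commun.*, vol. 40, no. 1, 2022.

[7] J. Oh, D. Lee, D. Won, W. Noh, and S. Cho, "Communication-efficient federated learning over-the-air with sparse one-bit quantization," *IEEE Trans. Wireless Commun.*, 2024.

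[8] S. Lee, T. Zhang, and A. S. Avestimehr, "Layer-wise adaptive model aggregation for scalable federated learning," in *Proc. AAAI*, 2023.

[9] P. Li and M. Khalil, "Beyond uniform compression: Budgeted transmission allocation for extreme federated learning," 2026, *arXiv:2609.39646*.

[10] A. Cutkosky and F. Orabona, "Momentum-based variance reduction in non-convex SGD," in *Proc. NeurIPS*, 2019.

[11] E. Gorbunov, K. Burlachenko, Z. Li, and P. Richtárik, "MARINA: Faster non-convex distributed learning with compression," in *Proc. ICML*, 2021.

[12] W. Jiang, Z. Li, and L. Zhang, "Revisiting distributed sign-based variance reduction," 2026, *arXiv:2609.18656*.

[13] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah, "Faster rates of convergence to stationary points in differentially private optimization," in *Proc. ICML*, 2023.

[14] H. Tran and A. Cutkosky, "Momentum aggregation for private non-convex ERM," in *Proc. NeurIPS*, 2022.

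[15] C.-Y. Lin, V. Kostina, and B. Hassibi, "Differentially quantized gradient methods," *IEEE Trans. Inf. Theory*, vol. 68, no. 9, 2022.

[16] Y. Lyubarskii and R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Trans. Inf. Theory*, vol. 56, no. 7, 2010.

[17] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" *IEEE J. Sel. Areas Inf. Theory*, vol. 3, no. 2, 2022.

[18] S. K. Jha, "Fundamental limits of distributed optimization over multiple access channel," 2023, *arXiv:2310.03371*.

[19] X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," in *Proc. NeurIPS*, 2022.

[20] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[21] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, vol. 199, 2023.

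[22] Q. Zhou, "Near-optimal complexity of finding approximate local minima of nonconvex finite sums," 2026, *arXiv:2611.05807*, Sec. 5.

[23] E. Sula, M. Gastpar, and G. Kramer, "Sum-rate capacity for symmetric Gaussian multiple access channels with feedback," *IEEE Trans. Inf. Theory*, vol. 66, no. 5, 2020.

[24] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.
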